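# Anderson Acceleration with Window Size One Can Be Asymptotically Slower Than Its Linearization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic speed of Anderson acceleration for a fixed-point iteration $x_{k+1}=q(x_k)$, $x_k\in\mathbb R^n$, is usually studied on linear problems. We show that for AA(1), the method with window size one, linearization can give the wrong worst-case convergence factor, however close the initial guess is to the fixed point. Let $q$ be $C^2$, with Jacobian $M$ at the fixed point.

If $M=cI$ with $c\neq0,1$, then AA(1) solves the linearized problem in two steps. For the nonlinear problem with $n\ge2$ and a generic second derivative, the local worst-case factor is exactly $|c|/\sqrt{2-c}$ when $-2<c<1$. When $c<-2$ or $c>1$, an open cone of arbitrarily accurate initial guesses is driven out of a fixed neighborhood.

If $\|M\|<1$, the nonlinear factor is at most the worst-case factor of linear AA(1) with *two independent* initial guesses. Equality holds when, in addition, $n=2$, $M$ is symmetric positive definite, and the second derivative is generic. As an application, we show that the nonlinear test problem of De Sterck, He, and Krzysik has worst-case factor $1/\sqrt6$, and we locate its preferred directions.

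## 1. Introduction

This paper concerns the iteration

$$
x_{k+1}=(1+\beta_k)\,q(x_k)-\beta_k\,q(x_{k-1}),\qquad k=1,2,\ldots, \tag{1.1}
$$

for computing a fixed point $x^*=q(x^*)$ in $\mathbb R^n$. With $r(x)=x-q(x)$ and $r_k=r(x_k)$, the coefficient is

$$
\beta_k=-\frac{\langle r_k,\,r_k-r_{k-1}\rangle}{\|r_k-r_{k-1}\|^2}, \tag{1.2}
$$

and $\beta_k=0$ if $r_k=r_{k-1}$. Norms and inner products are Euclidean. This is Anderson acceleration [1] with window size one, or AA(1). In practice it is started from a single initial guess $x_0$, with $x_1=q(x_0)$. We write $M=q'(x^*)$ and assume that $A=I-M$ is nonsingular.

### 1.1. AA(1) convergence factors

The root-linear convergence factor of a sequence $x_k\to x^*$ is $\limsup_k\|x_k-x^*\|^{1/k}$. For the AA(1) sequence with single initial guess $x_0$, we denote it by $\rho(x_0)$.

We call AA(1) *locally convergent* if, for every neighborhood of $x^*$, all $x_0$ sufficiently close to $x^*$ give iterates that stay in this neighborhood and converge to $x^*$. The local worst-case factor is then

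$$
\rho_{\rm loc}(q)=\lim_{\varepsilon\to0}\ \sup_{\|x_0-x^*\|<\varepsilon}\rho(x_0).
$$

We compare it with two worst-case factors of (1.1) for the linear map $x\mapsto Mx$:

- $\rho_1(M)$ is the supremum over all $x_0$, with $x_1=Mx_0$.
- $\rho_2(M)$ is the supremum over all pairs $x_0,x_1$.

For the unaccelerated iteration, Ostrowski's theorem says that the local worst-case factor is that of the linearization whenever the latter is less than one [8, §10.1]. The analogous statement for AA(1) would be $\rho_{\rm loc}(q)=\rho_1(M)$.

### 1.2. Earlier results on AA(1) convergence

Toth and Kelley [11] proved local convergence results for contractions. Evans, Pollock, Rebholz, and Xiao [4] related the progress in one step to the gain of the least-squares problem.

Our starting point is the work of De Sterck, He, and Krzysik [3] and its companion paper [2]. In [3], linear AA($m$) is written as a Krylov method, and as a multi-Krylov method when the initial guesses are independent. The second version serves there mainly as a theoretical device. Three observations from [3] lead to our results.

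1. Linear AA(1) terminates in two steps if the initial error is an eigenvector of $M$ [3, §3.3].
2. For one nonsymmetric $2\times2$ matrix, a grid search gives $\rho_1\approx0.410$ and $\rho_2\approx0.440$ [3, §4.1].
3. For a nonlinear problem with $M=\frac12I$, the computed factors depend strongly on $x_0$, appear to have a supremum below $\frac12$, and are small near certain preferred directions. The explanation is left to future work, with eigenvectors of the linearization suggested as a possible tool [3, §4.4].

Upper bounds have been obtained since then. Garner, Lerman, and Zhang [5] treat symmetric Jacobians, with a constraint on the coefficients in the nonlinear case. For $M=cI$ with $0<c<1$, their bound is $c/(2-c)^{1/4}$. Lerman and Zhang [7] characterize the linear contractions for which every run has a factor below $\|M\|$.

The closest result is due to Quartz, Liu, and De Sterck [9, Theorem 4]. Suppose that $0<\|M\|<1$ and $\eta=\|(1-b)I+bM\|/\|M\|<1$ for some real $b$. They prove for unmodified nonlinear AA(1) that

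$$
\rho_{\rm loc}(q)\le\|M\|\sqrt{\frac{\eta+b}{1+b}}. \tag{1.3}
$$

For $M=cI$, the choice $b=1/(1-c)$ gives the bound $|c|/\sqrt{2-c}$.

Exact factors are known for *restarted* AA(1) on symmetric $2\times2$ linear problems [6], and the experiments there indicate that the linear theory carries over to nonlinear problems. To the best of our knowledge, it has not been decided whether this is true for windowed AA(1).

### 1.3. AA(1) in the nonlinear case

We show that $\rho_{\rm loc}(q)$ can be far larger than $\rho_1(M)$, and that $\rho_2(M)$ is the relevant linear quantity. For $q\in C^2$ we prove the following.

- If $\|M\|<1$, then $\rho_{\rm loc}(q)\le\rho_2(M)$ (Theorem 2.2).
- Let $M=cI$ with $c\ne0,1$, so that $\rho_1(M)=0$. Let $n\ge2$, and assume that $q''(x^*)[v,v]\ne0$ for all $v\ne0$. Then $\rho_{\rm loc}(q)=|c|/\sqrt{2-c}$ for $-2<c<1$, and AA(1) is not locally convergent for $c<-2$ or $c>1$ (Corollary 3.3). In particular, (1.3) is attained for every such map with $|c|<1$.
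- Let $M$ be a symmetric $2\times2$ matrix with distinct eigenvalues in $(0,1)$. Assume that $\langle v,q''(x^*)[v,v]\rangle\neq0$ for some eigenvector $v$. Then $\rho_{\rm loc}(q)=\rho_2(M)$ (Theorem 4.4). For every $\varepsilon>0$, a nonempty open set of these matrices has $\rho_1(M)<\varepsilon$ and $\rho_2(M)>1-\varepsilon$ (Corollary 4.3).

The slow sequences come from the finite termination property itself. Near an eigenvector, two steps cancel the linear part of the error, and the quadratic term of $q$ helps determine the direction of what remains. This can produce a window that no linear run from a single initial guess produces. In the cases above, a conserved quantity prevents the iteration from forgetting that window.

Section 2 writes nonlinear AA(1) as a perturbed linear iteration. Sections 3 and 4 treat scalar Jacobians and symmetric $2\times2$ Jacobians. Section 5 applies the results to test problems, and Section 6 concludes.

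## 2. AA(1) as a perturbed linear iteration

From now on $x^*=0$ and $q$ is $C^2$ near $0$. We write

$$
q(x)=Mx+N(x),\qquad N(x)=Q(x)+o(\|x\|^2),\qquad Q(x)=\tfrac12q''(0)[x,x].
$$

For a unit vector $v$, we split

$$
Q(v)=p(v)\,v+w(v),\qquad w(v)\perp v. \tag{2.1}
$$

Let $U(r,r')$ be the point of smallest norm on the line through $r$ and $r'$, with $U(r,r)=r$. The function $U$ is homogeneous of degree one, and it is smooth where $r\ne r'$. Put

$$
u_k=U(r_{k-1},r_k)=(1+\beta_k)r_k-\beta_kr_{k-1}.
$$

Then

$$
u_k\perp r_k-u_k,\qquad \|u_k\|^2+\beta_k^2\|r_k-r_{k-1}\|^2=\|r_k\|^2. \tag{2.2}
$$

For a single initial guess we set $x_{-1}=x_0$, so that $\beta_0=0$ and $u_0=r_0$. In the linear case, $r_{k+1}=Mu_k$.

The nonlinear version of this recurrence is a one-step estimate of the kind used in [4, 9, 11]. The letter $C$ denotes constants independent of $k$ and of the initial guess.

**Lemma 2.1.** *Let $\bar N_k=(1+\beta_k)N(x_k)-\beta_kN(x_{k-1})$ and $\eta_k=\|r_{k-1}\|+\|r_k\|$. If $x_{k-1}$ and $x_k$ are sufficiently close to $0$, then $\|x_{k+1}\|\le C\|x_k\|$ and*

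$$
Ax_{k+1}=Mu_k+\bar N_k, \tag{2.3}
$$

$$
r_{k+1}=Mu_k+f_k,\qquad \|f_k\|\le C\eta_k\|r_k\|. \tag{2.4}
$$

*Proof.* Equation (2.3) is an affine combination of the identity $Aq(x)=Mr(x)+N(x)$ at $x_k$ and $x_{k-1}$.

On a small ball, $r$ is bi-Lipschitz and $\|N'(x)\|\le C\|x\|$. By (2.2), $|\beta_k|\,\|x_k-x_{k-1}\|\le C\|r_k\|$. Hence

$$
\|\bar N_k\|\le\|N(x_k)\|+|\beta_k|\,\|N(x_k)-N(x_{k-1})\|\le C\eta_k\|r_k\|.
$$

Now (2.3) gives $\|x_{k+1}\|\le C\|r_k\|$, and (2.4) follows with $f_k=\bar N_k-N(x_{k+1})$. ∎

Since $r$ is bi-Lipschitz near $0$, convergence factors can be computed from residuals. If $\|M\|<\gamma<1$, then (2.4) gives

$$
\|r_{k+1}\|\le\gamma\|r_k\| \tag{2.5}
$$

near $0$, so AA(1) is locally convergent. A compactness argument bounds its convergence factor.

**Theorem 2.2.** *Let $\|M\|<1$. Every sequence generated by (1.1) that converges to $0$ has convergence factor at most $\rho_2(M)$. In particular, $\rho_{\rm loc}(q)\le\rho_2(M)$.*

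*Proof.* After discarding finitely many steps, (2.5) holds. We may assume that no residual vanishes. Fix $\vartheta>\rho_2(M)$. We claim that there is an $L$ such that, for every $k\ge L$, some $j\in\{1,\ldots,L\}$ satisfies $\|r_{k+j}\|\le\vartheta^j\|r_k\|$.

If not, there are $k_L\ge L$ with $\|r_{k_L+j}\|>\vartheta^j\|r_{k_L}\|$ for $1\le j\le L$. Along a subsequence, $r_{k_L+j}/\|r_{k_L}\|$ converges to a vector $z_j$ for every $j\ge0$. These limits satisfy

$$
\|z_j\|\ge\vartheta^j,\qquad \|z_{j+1}\|\le\gamma\|z_j\|.
$$

Thus $z_{j+1}\ne z_j$, and we may pass to the limit in (2.4) to get $z_{j+2}=MU(z_j,z_{j+1})$. So $(z_j)$ is a residual sequence of linear AA(1) with two initial guesses, and its factor is at least $\vartheta$. This contradiction proves the claim.

Applying the claim repeatedly, and using (2.5) at the intermediate indices, gives $\limsup\|r_k\|^{1/k}\le\vartheta$. ∎

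The next result describes what becomes of the two-step termination property of [3] when $q$ is nonlinear.

**Proposition 2.3.** *Let $M$ be symmetric, and let $Mv=\lambda v$ with $\|v\|=1$ and $\lambda\ne0$. Take $x_0=\varepsilon v+\varepsilon^2z$ with $z\perp v$. Then, as $\varepsilon\to0$,*

$$
u_2=\varepsilon^2g+o(\varepsilon^2),\qquad r_2-u_2=-\varepsilon^2\lambda\,p(v)\,v+o(\varepsilon^2), \tag{2.6}
$$

*where*

$$
g=\frac1{1-\lambda}\,A\Big[M(M-\lambda I)z+\big(M-\lambda(1-\lambda)I\big)w(v)\Big]. \tag{2.7}
$$

*The remainders are uniform over such $v$ and over bounded sets of $z$.*

*Proof.* Abbreviate $Q=Q(v)$, $p=p(v)$, and $w=w(v)$. Taylor expansion gives

$$
\begin{aligned}
r_0&=(1-\lambda)\varepsilon v+\varepsilon^2(Az-Q)+o(\varepsilon^2),\\
x_1&=\lambda\varepsilon v+\varepsilon^2(Mz+Q)+o(\varepsilon^2),\\
r_1&=\lambda(1-\lambda)\varepsilon v+\varepsilon^2(AMz+AQ-\lambda^2Q)+o(\varepsilon^2).
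\end{aligned}
$$

The line through $r_0$ and $r_1$ has direction $v+O(\varepsilon)$. It contains the point

$$
\frac{r_1-\lambda r_0}{1-\lambda}=\frac{\varepsilon^2}{1-\lambda}\Big[A(M-\lambda I)z+AQ+\lambda(1-\lambda)Q\Big]+o(\varepsilon^2).
$$

We obtain $u_1$ by removing from this point its component along the line. Since $v^\perp$ is invariant under $M$, this gives

$$
u_1=\frac{\varepsilon^2}{1-\lambda}\Big[A(M-\lambda I)z+Aw+\lambda(1-\lambda)w\Big]+o(\varepsilon^2),\qquad \beta_1=\frac{\lambda}{1-\lambda}+O(\varepsilon).
$$

Consequently,

$$
\bar N_1=\frac{\lambda^2-\lambda}{1-\lambda}\,\varepsilon^2Q+o(\varepsilon^2)=-\lambda\varepsilon^2Q+o(\varepsilon^2).
$$

By (2.3), $x_2=O(\varepsilon^2)$ and

$$
r_2=Mu_1-\lambda\varepsilon^2(pv+w)+o(\varepsilon^2)=\varepsilon^2(g-\lambda pv)+o(\varepsilon^2).
$$

Because $\lambda\neq0,1$, the line through $r_1$ and $r_2$ also has direction $v+O(\varepsilon)$. Since $g\perp v$, (2.6) follows. ∎

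## 3. Specific results for scalar Jacobians

In this section $n\ge2$ and $M=cI$ with $c\ne0,1$. Every nonzero vector is an eigenvector, so $\rho_1(M)=0$. For $r_k\neq0$, define

$$
t_k=\frac{\|r_k-u_k\|}{\|u_k\|}\in[0,\infty].
$$

Also define

$$
\Phi(t)=|c|\,(1+t^2)^{-1/4}\Big(1+\frac{(1-c)^2}{t^2}\Big)^{-1/4},\qquad \Phi(0)=\Phi(\infty)=0. \tag{3.1}
$$

This function attains its maximum at $t^2=|1-c|$, where its value is

$$
\rho_*=\frac{|c|}{\sqrt{1+|1-c|}}. \tag{3.2}
$$

We have $\rho_*<1$ for $-2<c<1$, and $\rho_*>1$ for $c<-2$ or $c>1$.

### 3.1. Two-step relations for the AA(1) residuals

**Lemma 3.1.** *Let $\vartheta>\rho_*$, and let $\mathcal I\subset(0,\infty)$ be compact. The following hold whenever $x_{k-1}$ and $x_k$ are sufficiently close to $0$.*

*(i) $\|r_{k+2}\|\le\vartheta^2\|r_k\|$.*

*(ii) If $t_k\in\mathcal I$, then*

$$
t_{k+2}=t_k+O(\eta_k),\qquad \frac{\|r_{k+2}\|}{\|r_k\|}=\Phi(t_k)^2+O(\eta_k). \tag{3.3}
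$$

*Proof.* We may assume $r_k\ne0$. First suppose that $f_k=f_{k+1}=0$ and $0<t_k<\infty$. After scaling and choosing orthonormal coordinates in a plane,

$$
u_k=(1,0),\qquad r_k=(1,t_k),\qquad r_{k+1}=(c,0).
$$

Put $\ell=\|r_{k+1}-r_k\|$. The components of $r_{k+1}$ across and along $r_{k+1}-r_k$ have lengths $|c|t_k/\ell$ and $|c|\,|1-c|/\ell$. Hence

$$
t_kt_{k+1}=|1-c|,
$$

and repeating the argument gives $t_{k+2}=t_k$. Since $\|r_{j+1}\|/\|r_j\|=|c|(1+t_j^2)^{-1/2}$ for $j=k,k+1$, we obtain $\|r_{k+2}\|/\|r_k\|=\Phi(t_k)^2$. This last formula also holds for $t_k\in\{0,\infty\}$, because then $u_{k+1}=0$.

In general, scale so that $\|r_k\|=1$. By Lemma 2.1, the scaled perturbations $f_k$ and $f_{k+1}$ are $O(\eta_k)$. The set

$$
\{(r,cu):\ \|r\|=1,\ u\perp r-u\}
$$

is compact, and it contains no pair with $r=cu$ because $c\ne1$. Thus $U$ is Lipschitz near this set, which proves (i).

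If $t_k\in\mathcal I$, the unperturbed pairs $(r_k,r_{k+1})$ and $(r_{k+1},r_{k+2})$ range over a compact set of linearly independent pairs with $0<t<\infty$. Near this set, both $u$ and $t$ are smooth functions of the pair. This proves (ii). ∎

With two initial guesses, $t_1$ can take any value. The first part of the proof therefore shows that $\rho_2(cI)=\rho_*$.

### 3.2. AA(1) asymptotic convergence factor as a function of the initial direction

For a unit vector $v$ with $Q(v)\ne0$, put

$$
\tau(v)=\frac{|p(v)|}{|c|\,\|w(v)\|}\in[0,\infty].
$$

For fixed $c$, this number depends only on the angle between $v$ and $Q(v)$. It does not change when the nonlinearity is multiplied by a small constant.

**Theorem 3.2.** *Let $M=cI$ with $c\ne0,1$. Let $\mathcal V$ be a compact set of unit vectors on which $p\ne0$ and $w\ne0$.*

*(a) Suppose that $\Phi(\tau(v))<1$ on $\mathcal V$. For all sufficiently small $\varepsilon>0$ and all $v\in\mathcal V$, AA(1) with $x_0=\varepsilon v$ converges to $0$, and*

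$$
\lim_{k\to\infty}\|x_k\|^{1/k}=\Phi\big(t_\infty(\varepsilon,v)\big).
$$

*Here $t_\infty(\varepsilon,\cdot)$ is continuous and tends to $\tau$ uniformly on $\mathcal V$ as $\varepsilon\to0$. In particular,*

$$
\lim_{\varepsilon\to0}\rho(\varepsilon v)=\left(\frac{c^6p^2\|w\|^2}{\big(p^2+c^2\|w\|^2\big)\big(p^2+c^2(1-c)^2\|w\|^2\big)}\right)^{1/4}. \tag{3.4}
$$

*(b) Suppose that $\Phi(\tau(v))>1$ on $\mathcal V$. There is an $R>0$ such that, for all sufficiently small $\varepsilon>0$ and all $v\in\mathcal V$, some iterate of AA(1) with $x_0=\varepsilon v$ has norm greater than $R$.*

*Proof.* Proposition 2.3 applies with $z=0$ and $g=c^2w(v)$. Thus $r_2\ne0$ for small $\varepsilon$, and $t_2\to\tau(v)$ uniformly on $\mathcal V$. Choose a compact neighborhood $\mathcal I\subset(0,\infty)$ of $\tau(\mathcal V)$ on which $\Phi<1$ in case (a), and $\Phi>1$ in case (b).

(a) Let $k\ge2$ be even, and suppose that $t_2,t_4,\ldots,t_k\in\mathcal I$. By (3.3), the residuals with even indices from $2$ to $k+2$ decrease geometrically, with a ratio independent of $\varepsilon$ and $v$. We also have $\|r_{j+1}\|\le C\|r_j\|$. Therefore

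$$
\eta_2+\eta_4+\cdots+\eta_k\le C\varepsilon,\qquad |t_{k+2}-t_2|\le C\varepsilon.
$$

For small $\varepsilon$ this implies $t_{k+2}\in\mathcal I$. By induction, the estimates hold for all even $k$.

It follows that $x_k\to0$, and that $t_{2j}$ converges uniformly in $v$ to a limit $t_\infty=t_2+O(\varepsilon)$. Consecutive residuals are distinct, so each $t_{2j}$ is continuous in $v$, and hence so is $t_\infty$. By (3.3), $\|r_{2j+2}\|/\|r_{2j}\|\to\Phi(t_\infty)^2$. Together with $\|r_{j+1}\|\le C\|r_j\|$, this gives the stated root limit. Substituting $\tau(v)$ into (3.1) gives (3.4).

(b) Suppose that all iterates have norm at most $R$, where $R$ is small. As long as $t_2,\ldots,t_k\in\mathcal I$, the residuals with even indices now increase geometrically. Summing backwards gives

$$
\eta_2+\eta_4+\cdots+\eta_k\le CR,\qquad |t_{k+2}-t_2|\le CR.
$$

For a sufficiently small $R$, independent of $\varepsilon$, induction keeps every $t_{2j}$ in $\mathcal I$. Then $\|r_{2j}\|\to\infty$, a contradiction. ∎

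The hypothesis on $Q$ in the next result holds on an open dense set of quadratic maps. Indeed, it can fail only where the resultant of the $n$ components of $Q$ vanishes.

**Corollary 3.3.** *Let $n\ge2$ and $M=cI$ with $c\ne0,1$. Assume that $Q(v)\ne0$ for all $v\ne0$.*

*(a) If $-2<c<1$, then AA(1) is locally convergent and*

$$
\rho_{\rm loc}(q)=\rho_2(M)=\frac{|c|}{\sqrt{2-c}},\qquad\text{whereas}\qquad\rho_1(M)=0.
$$

*Every value in $(0,\rho_{\rm loc}(q)]$ is attained by $\rho(x_0)$ in every neighborhood of $0$. No AA(1) sequence converging to $0$ has a larger factor.*

*(b) If $c<-2$ or $c>1$, then the conclusion of Theorem 3.2(b) holds on a spherical cap of directions. In particular, AA(1) is not locally convergent.*

*Proof.* The function $\tau$ is continuous from the unit sphere to $[0,\infty]$. It takes the value $0$, because $p$ is odd and the sphere is connected.

It also takes the value $\infty$. The self-map $Q/\|Q\|$ of the sphere is even. The preimages of a regular value therefore come in pairs $\pm v$, so the degree of this map is even. If $Q(v)$ were never a negative multiple of $v$, the normalized straight-line homotopy would join the map to the identity, which has degree one. Hence $w(v)=0$ for some $v$.

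Given $t^*\in(0,\infty)$, we can thus find a compact arc of the sphere on which $\tau$ stays close to $t^*$ and passes from below $t^*$ to above it. If $\Phi(t^*)<1$, then Theorem 3.2(a) and the intermediate value theorem give, for every small $\varepsilon$, a direction $v$ with $t_\infty(\varepsilon,v)=t^*$. For this direction, $\rho(\varepsilon v)=\Phi(t^*)$.

For $-2<c<1$, this produces every factor in $(0,\rho_*]$. Local convergence and the upper bound $\rho_*$ follow from Lemma 3.1(i) and the estimate $\|x_{k+1}\|\le C\|x_k\|$.

For $c<-2$ or $c>1$, we have $\rho_*>1$. Apply Theorem 3.2(b) to a small cap around a direction with $\tau^2=|1-c|$. ∎

For $|c|<1$, the upper bound in part (a) is also a consequence of (1.3).

## 4. Specific results for symmetric $2\times2$ Jacobians

We now show that the slow sequences do not require a multiple eigenvalue. Throughout this section, $n=2$ and $M$ is symmetric with eigenvalues $0<\lambda_1<\lambda_2<1$. We choose orthonormal coordinates with $M=\operatorname{diag}(\lambda_2,\lambda_1)$ and put

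$$
T=\lambda_1+\lambda_2,\qquad \Delta=\lambda_1\lambda_2,\qquad d=\lambda_2-\lambda_1,\qquad B=(T+\Delta)I-TM.
$$

The eigenvalues of $B$ are $T-\lambda_i^2>0$. Let $J$ be the rotation by $\pi/2$, and write $x\wedge y=\langle Jx,y\rangle$ and $e(\theta)=(\cos\theta,\sin\theta)^T$.

### 4.1. A conserved quantity for linear AA(1)

A *state* is a pair $(r,u)$ with $u\ne0$ and $u\perp r-u$, considered up to positive scaling. We normalize it as

$$
u=e=e(\theta),\qquad r=e-tJe,\qquad t\in\mathbb R,
$$

and define

$$
\mu=\langle e,Me\rangle,\qquad \nu=\langle Je,Me\rangle,\qquad \sigma=r\wedge Me=\nu+\mu t.
$$

One step of linear AA(1) produces $r'=Me$ and $u'=U(r,r')$. Here $r'\neq r$, because $\mu<1$. If $\sigma=0$, then $u'=0$ and the iteration terminates. Otherwise, put

$$
s=\frac{1-\mu}{\sigma},\qquad z_+=e+sJr=(1+st)e+sJe.
$$

Then $\langle z_+,r\rangle=\langle z_+,r'\rangle=1$, so $u'=z_+/\|z_+\|^2$. The new state has

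$$
\sigma'=\frac{Me\wedge Mu'}{\|u'\|^2}=\Delta\,(e\wedge z_+)=\Delta s.
$$

Thus the sign of $\sigma$ is preserved. Reflection in a coordinate axis commutes with $M$ and reverses this sign. It therefore suffices to study the set $\mathcal S$ of states with $\sigma>0$. On $\mathcal S$ we define

$$
K=\Delta s(1+t^2)-(T-\Delta)t. \tag{4.1}
$$

The next proof places consecutive directions on a pencil of biquadratic curves. This is the structure of the integrable maps of Quispel, Roberts, and Thompson [10], although we need no results from their theory.

**Proposition 4.1.** *The pair $(\theta,K)\in(\mathbb R/2\pi\mathbb Z)\times\mathbb R$ is a global smooth coordinate system on $\mathcal S$. Along a linear AA(1) sequence in $\mathcal S$, with $e_k=u_k/\|u_k\|$,*

$$
K_{k+1}=-K_k,\qquad \frac{\|u_{k+1}\|}{\|u_{k-1}\|}=\frac{\Delta\,\|Me_k\|}{\|(B+K_kJ)e_k\|}. \tag{4.2}
$$

*Proof.* The Cayley–Hamilton theorem gives $\mu^2+\nu^2=\|Me\|^2=T\mu-\Delta$. Substituting $t=(\sigma-\nu)/\mu$ into (4.1), we get

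$$
K=\frac{\|Me\|^2}{\mu^2}\Big(\frac{\Delta(1-\mu)}{\sigma}-\sigma\Big)+\text{a function of }\theta.
$$

For fixed $\theta$, this has negative derivative in $\sigma$ and maps $(0,\infty)$ onto $\mathbb R$. This proves the first statement.

Consider the quadratic form in $z$

$$
F_K(e,z)=\Delta\|z\|^2-\langle z,Me\rangle\,\langle z,(B+KJ)e\rangle.
$$

We claim that it vanishes at $z_+$ and at $z_-=M^{-1}r$. Both vectors satisfy $\langle z_\pm,Me\rangle=1$, so we must show that

$$
\Delta\|z\|^2-(T+\Delta)\langle z,e\rangle+T=K\langle z,Je\rangle\qquad\text{for }z=z_\pm. \tag{4.3}
$$

For $z_+$, the left side is $\Delta s^2(1+t^2)-(T-\Delta)st=Ks$, as required.

For $z_-$, we have

$$
\Delta\langle z_-,e\rangle=T-\mu+\nu t,\qquad \Delta\langle z_-,Je\rangle=-\sigma,\qquad \Delta\|z_-\|^2=T\langle z_-,r\rangle-(1+t^2),
$$

where the last identity is again Cayley–Hamilton. The left side of (4.3) becomes

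$$
\mu-\nu t-(1+t^2)+\frac{Tt\sigma}{\Delta}=-(1-\mu)(1+t^2)-t\sigma+\frac{Tt\sigma}{\Delta}=-\frac{\sigma}{\Delta}K.
$$

This proves the claim. In terms of the sequence, it says that

$$
F_{K_k}(e_k,e_{k+1})=F_{K_k}(e_k,e_{k-1})=0. \tag{4.4}
$$

Since $M$ and $B$ are symmetric and $J$ is skew-symmetric, unit vectors satisfy

$$
F_K(e,e')=F_{-K}(e',e). \tag{4.5}
$$

Thus $F_K(e_k,e_{k+1})$ vanishes both for $K=K_k$ and for $K=-K_{k+1}$. It is an affine function of $K$ with nonzero slope $-\langle e_{k+1},Me_k\rangle\langle e_{k+1},Je_k\rangle$. Hence $K_{k+1}=-K_k$.

The vectors $z_\pm$ are linearly independent: both have inner product one with $Me$, and their inner products with $Je$ have opposite signs. Therefore

$$
F_K(e,z)=\kappa\,(z\wedge z_-)(z\wedge z_+)
$$

for a constant $\kappa$. Taking $z=JMe$ gives $\kappa=\Delta\|Me\|^2$.

For any vectors $a,a'$, the maximum and minimum of $\langle z,a\rangle\langle z,a'\rangle$ on the unit circle differ by $\|a\|\,\|a'\|$. Applying this to both expressions for $F_K$ yields

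$$
\|Me\|\,\|(B+KJ)e\|=\Delta\|Me\|^2\,\|z_-\|\,\|z_+\|.
$$

With the normalization $\|u_k\|=1$, we have $\|z_-\|=\|u_{k-1}\|$ and $\|z_+\|=1/\|u_{k+1}\|$. This proves (4.2). ∎

### 4.2. Linear convergence factors with one and two initial guesses

Let $S_j(\theta,K)=\log(\|u_j\|/\|u_0\|)$ for the linear sequence whose state at index $0$ is $(\theta,K)\in\mathcal S$. We show that its growth rate depends only on $K$.

**Proposition 4.2.** *There is a continuous function $\widehat\rho:\mathbb R\to(0,\infty)$ such that*

$$
|S_j(\theta,K)-j\log\widehat\rho(K)|\le C \tag{4.6}
$$

*for all $\theta$ and all even $j$. The constant is uniform for $K$ in bounded sets.*

*Proof.* We first bound $\partial S_j/\partial\theta$ independently of $j$. For two angles $\theta,\theta'$, put $\phi=\theta'-\theta$ and

$$
y=\langle e(\theta'),Me(\theta)\rangle=\tfrac T2\cos\phi+\tfrac d2\cos(\theta+\theta').
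$$

Define

$$
G_k(\theta,\theta')=F_{K_k}(e(\theta),e(\theta'))=\Delta+Ty^2-y\big((T+\Delta)\cos\phi+K_k\sin\phi\big).
$$

Since $\langle u_{k+1},Mu_k\rangle=\|u_{k+1}\|^2$, the value of $y$ at $(\theta_k,\theta_{k+1})$ is $y_k=\|u_{k+1}\|/\|u_k\|$.

The function $G_k(\theta_k,\cdot)$ is a constant plus a sinusoid of period $\pi$. By the preceding proof it has two distinct roots modulo $\pi$, so its slopes there are nonzero and opposite. Set $\Omega_k=\partial_{\theta'}G_k(\theta_k,\theta_{k+1})\ne0$. Equations (4.4) and (4.5) then give

$$
\partial_\theta G_k(\theta_k,\theta_{k+1})=-\Omega_{k+1}.
$$

Differentiating $G_k(\theta_k,\theta_{k+1})=0$ with $K_0$ fixed, we find $d\theta_k/d\theta_0=\Omega_k/\Omega_0$. It follows that

$$
\begin{aligned}
\Omega_0\frac{d\log y_k}{d\theta_0}
&=\frac{\partial_\theta y\;\partial_{\theta'}G_k-\partial_{\theta'}y\;\partial_\theta G_k}{y}\\
&=(\partial_\theta y+\partial_{\theta'}y)\big((T+\Delta)\sin\phi-K_k\cos\phi\big)\\
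&=\tfrac d2\Big[(T+\Delta)(\cos2\theta_{k+1}-\cos2\theta_k)+K_k(\sin2\theta_{k+1}+\sin2\theta_k)\Big].
\end{aligned}
$$

Because $K_{k+1}=-K_k$, the last expression equals $h_{k+1}-h_k$, where

$$
h_k=\tfrac d2\big[(T+\Delta)\cos2\theta_k-K_k\sin2\theta_k\big].
$$

Summing over $k$ gives $\partial S_j/\partial\theta=(h_j-h_0)/\Omega_0$. Since $\Omega_0$ is continuous and nonzero on $\mathcal S$, we conclude that

$$
|S_j(\theta,K)-S_j(\tilde\theta,K)|\le C
$$

for all $j,\theta,\tilde\theta$, uniformly for bounded $K$.

If $j$ is even, then $S_{ij}(\theta,K)$ is a sum of $i$ values of $S_j(\cdot,K)$. The one-step increments are bounded. Hence every limit point of $S_k(\theta,K)/k$ lies within $C/j$ of $S_j(\tilde\theta,K)/j$, for every $\tilde\theta$. Letting $j\to\infty$ shows that the limit exists and is independent of $\theta$. We call it $\log\widehat\rho(K)$, and (4.6) follows. It is continuous as a locally uniform limit of continuous functions. ∎

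A single initial guess reaches only some of the values of $K$. This is the source of the gap between $\rho_1$ and $\rho_2$.

**Corollary 4.3.** *Let $\bar b=T-(\lambda_1^2+\lambda_2^2)/2$ and $K_{\min}=2\Delta\sqrt{\det A}/d$. Then $\rho_2(M)=\max_K\widehat\rho(K)$, and*

$$
\frac{\Delta\lambda_1}{T-\lambda_1^2}\le\rho_2(M)^2\le\frac{\Delta\lambda_2}{T-\lambda_2^2},\qquad
\rho_1(M)^2\le\frac{\Delta\lambda_2}{\sqrt{\bar b^2+K_{\min}^2}-Td/2}. \tag{4.7}
$$

*In particular, $\rho_1(M)\to0$ and $\rho_2(M)\to c/\sqrt{2-c}$ as $\lambda_1,\lambda_2\to c\in(0,1)$. For every $\varepsilon>0$, a nonempty open set of symmetric matrices with eigenvalues in $(0,1)$ has $\rho_1(M)<\varepsilon$ and $\rho_2(M)>1-\varepsilon$.*

*Proof.* We have $\|B-\bar bI\|=Td/2$ and $\|(\bar bI+KJ)e\|=\sqrt{\bar b^2+K^2}$. Thus (4.2) gives

$$
\frac{\Delta\lambda_1}{\sqrt{\bar b^2+K^2}+Td/2}\le\widehat\rho(K)^2\le\frac{\Delta\lambda_2}{\sqrt{\bar b^2+K^2}-Td/2}. \tag{4.8}
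$$

So $\widehat\rho$ tends to zero at infinity and attains its maximum.

Up to reflection, every nonterminating linear sequence lies in $\mathcal S$. Conversely, every state $(r,u)$ arises from the initial residuals $r_0=r+Ju$ and $r_1=r$. Hence $\rho_2(M)=\max_K\widehat\rho(K)$. The bounds on $\rho_2$ follow from (4.8), whose two sides are largest at $K=0$.

A single initial guess has $u_0=r_0$, so $t=0$. Unless the iteration terminates, the arithmetic–geometric mean inequality gives

$$
|K|=\frac{\Delta(1-\mu)}{|\nu|}=\Delta\,\frac{(1-\lambda_2)\cos^2\theta+(1-\lambda_1)\sin^2\theta}{d\,|\sin\theta\cos\theta|}\ge K_{\min}.
$$

This proves the bound on $\rho_1$. The remaining statements follow from (4.7), taking first $c$ close to $1$ and then $\lambda_1,\lambda_2$ close to $c$. ∎

### 4.3. Nonlinear convergence factors

The quadratic term lets a single initial guess reach all values of $K$.

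**Theorem 4.4.** *Let $n=2$, and let $M$ be symmetric with distinct eigenvalues in $(0,1)$.*

*(a) Assume that $\langle v,Q(v)\rangle\ne0$ for some unit eigenvector $v$ of $M$. Then every nonzero convergence factor of linear AA(1) with two initial guesses is attained by $\rho(x_0)$, for the nonlinear map $q$, in every neighborhood of $0$. Consequently,*

$$
\rho_{\rm loc}(q)=\rho_2(M).
$$

*(b) If $v\neq0$ is not an eigenvector, then $\rho(\varepsilon v)$ tends, as $\varepsilon\to0$, to the factor of linear AA(1) with single initial guess $v$.*

*Proof.* We first follow a nonlinear sequence after it has entered $\mathcal S$. Fix $L$. Suppose that $\|x_0\|=O(\varepsilon)$, and that at an index $k_0\in\{0,2\}$ the state $(r_{k_0},u_{k_0})$ lies in $\mathcal S$ with $|K_{k_0}|\le L$. By (2.5), $\eta_k\le C\varepsilon\gamma^k$.

By Proposition 4.1, the subset $|K|\le L+1$ of $\mathcal S$ is compact. On it, the next state and $\log(\|u_{k+1}\|/\|u_k\|)$ are smooth functions of the current state and of the small vector $f_k/\|u_k\|=O(\eta_k)$. In particular, the next state lies in $\mathcal S$ and

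$$
K_{k+1}=-K_k+O(\varepsilon\gamma^k).
$$

For small $\varepsilon$, induction keeps all later states in this compact set. Moreover, $(-1)^kK_k$ converges, uniformly over such initial guesses, to a limit

$$
K_\infty=K_{k_0}+O(\varepsilon).
$$

For fixed even $j$, we have

$$
\log\frac{\|u_{k+j}\|}{\|u_k\|}-S_j(\theta_k,K_\infty)\longrightarrow0
$$

as $k\to\infty$ through even values. By (4.6), all limit points of $k^{-1}\log\|u_k\|$ lie within $C/j$ of $\log\widehat\rho(K_\infty)$. Since $j$ is arbitrary and $1\le\|r_k\|/\|u_k\|\le C$, we obtain

$$
\rho(x_0)=\widehat\rho(K_\infty). \tag{4.9}
$$

(a) Let $\lambda$ be the eigenvalue of $v$, and let $\lambda'$ be the other eigenvalue. Take $x_0=\varepsilon v+\varepsilon^2\xi Jv$. In Proposition 2.3 we then have $g=\zeta Jv$, where

$$
\zeta=\frac{1-\lambda'}{1-\lambda}\Big[\lambda'(\lambda'-\lambda)\,\xi+(\lambda'-\lambda+\lambda^2)\langle Jv,Q(v)\rangle\Big].
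$$

This is a nonconstant affine function of $\xi$. For $\zeta\neq0$, (2.6) shows that the state at index $2$ converges to the state with

$$
e=\pm Jv,\qquad t=-\frac{\lambda p(v)}{\zeta},\qquad \sigma=\lambda't.
$$

The convergence is locally uniform in $\xi$. Since $p(v)\ne0$, the limiting $\sigma$ runs through $(0,\infty)$ as $\xi$ runs through a suitable half-line. By Proposition 4.1, the limiting $K$ then runs through $\mathbb R$.

Given $K^*\in\mathbb R$, choose a compact interval of $\xi$ on which the limiting $K$ runs from $K^*-1$ to $K^*+1$. For small $\varepsilon$, the function $K_\infty(\xi)$ is continuous on this interval, being a uniform limit of continuous functions. Its endpoint values lie on opposite sides of $K^*$. Thus $K_\infty=K^*$ for some $\xi$, and (4.9) gives $\rho(x_0)=\widehat\rho(K^*)$. Corollary 4.3 and Theorem 2.2 now give $\rho_{\rm loc}(q)=\rho_2(M)$.

(b) The state at index $0$ converges to the linear initial state $(Av,Av)$. It has $\sigma\ne0$, because $Av$ is not an eigenvector. After reflecting the coordinates if necessary, it lies in $\mathcal S$. The result follows from (4.9) and the continuity of $\widehat\rho$. ∎

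**Remark 4.5.** In this setting, linearization predicts the limiting factor correctly along every ray that is not an eigenvector direction. The initial guesses in part (a) lie in thin parabolic regions around the eigenvectors, where the linear theory predicts the fastest convergence. For a scalar Jacobian, every direction is an eigenvector direction, and the discrepancy extends to open cones.

## 5. Examples

All numbers in this section are evaluations of the formulas proved above.

### 5.1. AA(1) for the nonlinear system of [2, 3]

The test problem of [3, §4.4] is

$$
q(x)=\frac12\begin{bmatrix}x_1+x_1^2+x_2^2\\ x_2+x_1^2\end{bmatrix},\qquad x^*=0,
$$

where subscripts now denote components. Here $c=\frac12$. For $v=(\cos\theta,\sin\theta)^T$ we have $Q(v)=\frac12(1,\cos^2\theta)^T\ne0$. Corollary 3.3 shows that the largest convergence factor of any AA(1) sequence converging to $x^*$ is exactly

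$$
\frac1{\sqrt6}\approx0.408.
$$

It is attained arbitrarily close to $x^*$. This is the worst-case factor sought in [3] for this problem.

To find the dependence on the initial direction, put

$$
P=\cos\theta\,(1+\sin\theta\cos\theta),\qquad W=\cos^3\theta-\sin\theta,
$$

so that $p=P/2$ and $\|w\|=|W|/2$. When $PW\neq0$, formula (3.4) reads

$$
\lim_{\varepsilon\to0}\rho(\varepsilon v)=\left(\frac{P^2W^2}{(4P^2+W^2)(16P^2+W^2)}\right)^{1/4}.
$$

This limit tends to zero precisely as $v$ approaches one of two lines:

- the $x_2$-axis, where $Q(v)\perp v$;
- the line $\tan^3\theta+\tan\theta=1$, at $\theta\approx34.3^\circ$, where $Q(v)\parallel v$.

The preferred directions are therefore determined by the second derivative of $q$, and they cannot be found from the Jacobian. Theorem 3.2 makes no claim about initial guesses lying exactly on these two lines.

### 5.2. AA(1) for the damped Newton method

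Let $F\in C^3$ have a nonsingular zero $x^*$ in $\mathbb R^n$, $n\ge2$, and let

$$
q(x)=x-\omega F'(x)^{-1}F(x).
$$

Then $M=(1-\omega)I$ and $Q(v)=\frac\omega2F'(x^*)^{-1}F''(x^*)[v,v]$. Scalar Jacobians thus arise for every such system. Assume that $F''(x^*)[v,v]\neq0$ for all $v\ne0$. Corollary 3.3 gives

$$
\rho_{\rm loc}(q)=\frac{|1-\omega|}{\sqrt{1+\omega}}\qquad(0<\omega<3,\ \omega\ne1).
$$

For $\omega>3$, AA(1) is not locally convergent, although it solves the linearized problem in two steps.

### 5.3. AA(1) for a Jacobian with distinct eigenvalues

Let $\alpha\neq0$ and

$$
q(x)=\big(0.51\,x_1+\alpha x_1^2,\ \ 0.49\,x_2\big)^T.
$$

Corollary 4.3 and Theorem 4.4 give $\rho_1(M)<0.101$ and $\rho_{\rm loc}(q)>0.401$, however small $|\alpha|$ is. The eigenvalues need not be this close for a gap to occur. If they are replaced by $0.6$ and $0.4$, then (4.7) still gives $\rho_1(M)^2<0.112$ and $\rho_{\rm loc}(q)^2>0.114$.

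## 6. Conclusion

We have shown that worst-case results for linear AA(1) with a single initial guess cannot in general be transferred to nonlinear problems, even locally. For contractive Jacobians, the version with two independent initial guesses does give a valid bound. For generic second derivatives, that bound is exact for scalar contractions in dimension $n\ge2$ and for symmetric positive definite contractions in the plane. For scalar Jacobians, the same analysis gives the limiting factor in closed form and identifies $c=-2$ and $c=1$ as the thresholds for local convergence.

Several questions remain. We have proved $\rho_1(M)<\rho_2(M)$ for distinct eigenvalues only where the estimates (4.7) separate the two. The inequality would follow for all matrices in Section 4 if $\widehat\rho(K)$ were strictly decreasing in $|K|$. We have not treated the endpoint $c=-2$ or window sizes $m\ge2$. It is also open whether $\rho_{\rm loc}(q)=\rho_2(M)$ holds generically for other classes of Jacobians, such as the nonsymmetric example of [3, §4.1].

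## References

[1] D. G. Anderson, *Iterative procedures for nonlinear integral equations*, J. ACM, 12 (1965), pp. 547–560.

[2] H. De Sterck and Y. He, *Linear asymptotic convergence of Anderson acceleration: fixed-point analysis*, arXiv:2109.14176 (2021).

[3] H. De Sterck, Y. He, and O. A. Krzysik, *Anderson acceleration as a Krylov method with application to asymptotic convergence analysis*, arXiv:2109.14181 (2021).

[4] C. Evans, S. Pollock, L. G. Rebholz, and M. Xiao, *A proof that Anderson acceleration improves the convergence rate in linearly converging fixed-point methods (but not in those converging quadratically)*, SIAM J. Numer. Anal., 58 (2020), pp. 788–810.

[5] C. Garner, G. Lerman, and T. Zhang, *Improved convergence factor of windowed Anderson acceleration for symmetric fixed-point iterations*, arXiv:2311.02490 (2023).

[6] O. A. Krzysik, H. De Sterck, and A. Smith, *Asymptotic convergence of restarted Anderson acceleration for certain normal linear systems*, arXiv:2312.04776 (2023).

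[7] G. Lerman and T. Zhang, *When windowed Anderson acceleration converges faster*, arXiv:2610.30073 (2026).

[8] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, 1970.

[9] T. Quartz, J. Liu, and H. De Sterck, *On the global convergence of Anderson acceleration*, arXiv:2612.02735 (2026).

[10] G. R. W. Quispel, J. A. G. Roberts, and C. J. Thompson, *Integrable mappings and soliton equations II*, Physica D, 34 (1989), pp. 183–192.

[11] A. Toth and C. T. Kelley, *Convergence analysis for Anderson acceleration*, SIAM J. Numer. Anal., 53 (2015), pp. 805–819.
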